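\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{A\!}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\PS}{\mathbf{M}^{PS}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
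\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Performative Control of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the performative control model of Cai, Han and Cao, the transition matrices of a linear system are random, with laws that depend on the deployed policy. Their main theorem says that repeated stochastic gradient descent approaches the performatively stable policy with mean squared error $\mathcal O(1/N)$, provided a weighted sum of distributional sensitivities is small. We give a short, self-contained proof under the same assumptions, for stable and unstable dynamics alike. Strong convexity in the policy is read off the control law at a single time step, and one induction supplies every estimate on trajectories. The proof needs neither smoothness in the policy nor an upper bound on the step sizes, and the stable policy may lie on the boundary of the feasible set. Three constants in the printed theorem are incorrect. We obtain the theorem with explicit corrections to them, and show by counterexamples that none of the corrections can be omitted.
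\end{abstract}

\section{Introduction}

A controller may change the system it acts on. Cai, Han and Cao \cite{CHC} model this by perturbing the transition matrix of a linear system with a random matrix whose law depends on the policy. A policy is a \emph{performatively stable control} (PSC) solution if it is optimal for the dynamics that it induces. Theorem~1 of \cite{CHC} bounds the distance between this solution and the iterates of \emph{repeated stochastic gradient descent} (RSGD).

The proof occupies Appendices B--G of \cite{CHC}, and we know of no other. Most of it transfers properties of the stage costs from the state--action space to the policy space. This note does that transfer directly.

\begin{itemize}
\item \textbf{Strong convexity does not involve the dynamics.} One application of Cauchy--Schwarz to the control law replaces the Kronecker product computation in \cite{CHC}, the two spectral estimates it imports from \cite{AHS}, and its case distinction on the input matrix. The modulus improves by the factor $32\kappa^8/\gamma^2$, where $\kappa,\gamma$ are the stability parameters.

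\item \textbf{One recursion gives all upper bounds.} The state and its derivative in the policy solve the same linear recursion. A single induction bounds both, together with their dependence on the perturbations. No matrix products are expanded.

\item \textbf{Smoothness in the policy is unnecessary.} Bounded gradients suffice for the analysis of RSGD. This removes the smoothness constants $\lambda_t$ of \cite{CHC}, the variance decomposition, and one of the two step size conditions.
\end{itemize}

The result is Theorem~\ref{thm}. Corollary~\ref{cor} restates it with the constants of \cite{CHC}. It departs from the printed theorem in the exponent of the initial error, in the constant multiplying $1/N$, and, in one parameter regime, in the sensitivity weights. Proposition~\ref{prop} shows that the printed statement is false in each of these three places. That proposition plays no part in the proof of convergence.

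\subsection{Related Work}

\textbf{Performative Prediction.} Performative stability and the contraction argument for its existence are due to Perdomo et al.\ \cite{PZMH}. Mendler-D\"unner et al.\ \cite{MPZH} proved the $\mathcal O(1/N)$ rate for stochastic gradients, with the strong convexity modulus reduced by a sensitivity term; see also \cite{DX}. Constraints are treated through first-order optimality inequalities in \cite{NFDFR}, and \cite{LZ} also dispenses with an interior stable point. Our Lemma~\ref{lem:exist} is this standard argument. These works assume strong convexity and Lipschitz dependence on the data, which in the control problem have to be proved.

\textbf{Stochastic Approximation.} Our last step is the classical bounded-gradient induction, together with the a priori distance bound used by Rakhlin, Shamir and Sridharan \cite{RSS}. The condition on consecutive step sizes comes from \cite[Lemma~5]{CHC}, which takes it from \cite{LYW}.

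\textbf{Nonstochastic Control.} We use the disturbance-action policies of \cite{ABHKS}. Strong convexity in their parameters was proved in \cite{AHS} for diagonally strongly stable controllers, and in \cite{SSH} for partially observed systems. Closest to our Lemma~\ref{lem:convex} is Simchowitz \cite[Lemma~3.1]{Sim}, who uses the Z-transform to show that, under static feedback, the map from the exogenous input to the output and control is bounded below. We use the same invertibility, one time step at a time.

\section{Motivations}

\textbf{Inverting the Control Law.} A disturbance-action policy plays $\bu_t=-\bK\bx_t+\bM\bv_t$, where $\bv_t$ lists recent disturbances. Computing $(\bx_t,\bu_t)$ from $\bM$ requires the whole history of the system. Strong convexity, however, asks only that $\bM$ be recoverable from $(\bx_t,\bu_t)$ in mean square. For this the identity $\bM\bv_t=\bu_t+\bK\bx_t$ is enough, and it contains no transition matrix.

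\textbf{Differentiating the Recursion.} The gradient of the cost is determined by its directional derivatives. A directional derivative of the state is another trajectory of the same system, driven by a different input. So an estimate for general inputs needs to be proved only once.

\section{Problem Setup}

We recall the model of \cite{CHC}. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\ip{\cdot}{\cdot}$ the Euclidean or Frobenius inner product. Fix integers $1\le H<T$. The state $\bx_t\in\mathbb R^{d_x}$ and the action $\bu_t\in\mathbb R^{d_u}$ obey
\begin{equation}\label{eq:sys}
\bx_{t+1}=(\bA+\bD_t)\bx_t+\bB\bu_t+\bw_t,\qquad \bu_t=-\bK\bx_t+\bM\bv_t .
\end{equation}
Here $\bv_t$ stacks $\bw_{t-1},\dots,\bw_{t-H}$, with $\bw_i=\mathbf 0$ for $i<0$, and the random initial state satisfies $\|\bx_0\|\le x_0$. The policy $\bM$ ranges over a nonempty closed convex set $\MM$ on which $\|\bM\|\le M$. The fixed gain $\bK$ is $(\kappa,\gamma)$-strongly stable, with $\kappa\ge1$ and $0<\gamma<1$:
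\[
\tA:=\bA-\bB\bK=\bQ\mathbf L\bQ^{-1},\qquad \|\mathbf L\|\le1-\gamma,\qquad \|\bK\|,\|\bQ\|,\|\bQ^{-1}\|\le\kappa .
\]

\begin{assump}[Disturbances]\label{A1}
The $\bw_t$ are i.i.d.\ with mean zero, $\E[\bw_t\bw_t^\top]\succeq\sigma^2\mathbf I$ and $\|\bw_t\|\le W$.
\end{assump}

\begin{assump}[Perturbations]\label{A2}
When $\bM$ is deployed, $\bD_t\sim\mathcal D_t(\bM)$ and $\|\bD_t\|\le\xi_t$. The $\bD_t$ are independent of one another and of $(\bx_0,\{\bw_t\})$, whose law does not depend on $\bM$.
\end{assump}

\begin{assump}[Sensitivity]\label{A3}
$\mathcal W^1(\mathcal D_t(\bM),\mathcal D_t(\bM'))\le\varepsilon_t\|\bM-\bM'\|_F$ for all $\bM,\bM'\in\MM$, where $\mathcal W^1$ is the infimum of $\E\|\bD-\bD'\|$ over couplings.
\end{assump}

Defining $\mathcal W^1$ by the Frobenius norm only strengthens A\ref{A3}. In \cite{CHC} it is also assumed that $\E\bD_t=\mathbf 0$. Our proof does not use this, although our counterexamples satisfy it.

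\textbf{System State Evolutions.} Let $\rho_t=1-\gamma+\kappa^2\xi_t$, which may exceed $1$, and put
\[
\alpha_t=\prod_{i=0}^{t-1}\rho_i,\qquad \beta_t=\sum_{i=0}^{t-1}\prod_{j=i+1}^{t-1}\rho_j .
\]

\begin{lem}\label{lem:state}
Let $\bp_{t+1}=(\tA+\bD_t)\bp_t+\mathbf f_t$, where $\|\bp_0\|\le a_0$ and $\|\mathbf f_t\|\le a$. Let $\bp'_t$ solve the same recursion, from $\bp_0$, with $\bD'_t$ in place of $\bD_t$. If $\|\bD_t\|,\|\bD_t'\|\le\xi_t$ for all $t$, then
\[
\|\bp_t\|\le\kappa^2R_t,\qquad \|\bp_t-\bp'_t\|\le\kappa^2R_t\zeta_t,
\]
where $R_t=a_0\alpha_t+a\beta_t$ and $\zeta_t=\frac{\kappa^2}{1-\gamma}\sum_{i<t}\|\bD_i-\bD'_i\|$.
\end{lem}

\textbf{Performative Stability.} Write $\bz_t=(\bx_t,\bu_t)$ and $\bD=(\bD_0,\dots,\bD_{T-1})$. Given differentiable stage costs $c_t$, define
\[
J_T(\bM;\bD)=\sum_{t=0}^Tc_t(\bz_t),\qquad
C_T(\bM;\bM')=\E_{\bx_0,\{\bw_t\},\{\bD_t\sim\mathcal D_t(\bM')\}}\,J_T(\bM;\bD).
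\]
Gradients of $J_T$ and $C_T$ refer to the first argument. All random inputs are bounded, so gradient and expectation commute. A PSC solution $\PS$ is a fixed point of
\[
\Phi(\bM')=\arg\min_{\bM\in\MM}C_T(\bM;\bM').
\]

\textbf{RSGD Scheme.} Start from $\bM_0\in\MM$. In round $n$, run \eqref{eq:sys} afresh under $\bM_n$, so that $\bD_t\sim\mathcal D_t(\bM_n)$, and set
\begin{equation}\label{eq:rsgd}
\bM_{n+1}=\mathrm{Proj}_{\MM}\{\bM_n-\eta_n\nabla J_T(\bM_n;\bD)\},
\end{equation}
projecting in the Frobenius norm. As in the text and proofs of \cite{CHC}, the gradient includes the final stage $t=T$.

\section{Main Results}

The assumptions on the costs are those of \cite{CHC}. Assumptions A\ref{A1}--A\ref{A6} are in force from now on.

\begin{assump}[Strong convexity]\label{A4}
Each $c_t$ is $\mu$-strongly convex in $(\bx,\bu)$.
\end{assump}

\begin{assump}[Smoothness]\label{A5}
$\nabla_{\bx}c_t$ is $\varsigma$-Lipschitz in $\bx$, and $\nabla_{\bu}c_t$ is $\varsigma$-Lipschitz in $\bu$.
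\end{assump}

\begin{assump}[Boundedness]\label{A6}
For every $D>0$, $\|\nabla_{\bx}c_t\|,\|\nabla_{\bu}c_t\|\le GD$ whenever $\|\bx\|,\|\bu\|\le D$.
\end{assump}

Abbreviate $b=\|\bB\|$, $k=\kappa^2+\kappa^3$ and $\omega=\sqrt H\,W$, so that $\|\bv_t\|\le\omega$. The sizes of the state and of its derivative are measured by
\[
r_t=x_0\alpha_t+(HMb+1)W\beta_t,\qquad \ell_t=\omega(1+kb\beta_t).
\]
For any weights $\nu_1,\dots,\nu_T$, let $S(\nu)=\sum_{t=0}^{T-1}\varepsilon_t\sum_{i=t+1}^T\nu_i$ be the aggregated sensitivity.

\begin{lem}\label{lem:convex}
For every $\bM'\in\MM$, the function $C_T(\cdot\,;\bM')$ is $\widehat\mu$-strongly convex, where
\[
\widehat\mu=\frac{(T-H+1)\mu\sigma^2}{2\kappa^2}.
\]
\end{lem}

\begin{lem}\label{lem:grad}
Let $\Theta=G\sum_{t=1}^T\ell_t(\kappa^3r_t+M\omega)$ and $\widehat\nu_t=4\kappa^2k\varsigma\,\ell_tr_t/(1-\gamma)$. For all $\bX,\bM,\bM'\in\MM$ and all $\bD$ with $\|\bD_t\|\le\xi_t$,
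\[
\|\nabla J_T(\bX;\bD)\|_F\le\Theta,\qquad
\|\nabla C_T(\bX;\bM)-\nabla C_T(\bX;\bM')\|_F\le S(\widehat\nu)\|\bM-\bM'\|_F .
\]
\end{lem}

\textbf{Existence and Uniqueness of $\PS$.} The two lemmas combine as soon as curvature outweighs sensitivity.

\begin{lem}\label{lem:exist}
Suppose that $\widehat\delta:=\widehat\mu-S(\widehat\nu)>0$. Then $\Phi$ is a contraction with ratio $S(\widehat\nu)/\widehat\mu$, and its unique fixed point $\PS$ satisfies
\begin{equation}\label{eq:drift}
\ip{\nabla C_T(\bM;\bM)}{\bM-\PS}\ge\widehat\delta\,\|\bM-\PS\|_F^2\qquad\text{for all }\bM\in\MM .
\end{equation}
\end{lem}

\textbf{Convergence of RSGD Scheme.} Let $e_n=\E\|\bM_n-\PS\|_F^2$.

\begin{center}
\fbox{\begin{minipage}{.96\linewidth}
\begin{thm}\label{thm}
Suppose that $\widehat\delta>0$ and that the step sizes are positive and satisfy $\eta_{n-1}/\eta_n\le1+\widehat\delta\eta_n/2$ for $n\ge1$. Then for every $N\ge1$,
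\begin{equation}\label{eq:main}
e_N\le\exp\Big(-\widehat\delta\sum_{n=0}^{N-1}\eta_n\Big)\,e_0+\frac{2\Theta^2}{\widehat\delta}\,\eta_{N-1}.
\end{equation}
\end{thm}
\end{minipage}}
\end{center}

\textbf{Comparison to the Printed Theorem.} In our abbreviations, the constants of \cite{CHC} are
\begin{gather*}
\widetilde\mu=\frac{(T-H+1)\mu\sigma^2\gamma^2}{64\kappa^{10}},\qquad
\nu_t=\frac{d_xH\omega k}{1-\gamma}\big(\varsigma(1+kb)+G\kappa^2b\beta_t\big)r_t,\\
\vartheta_t=\kappa^3G\big((HW+\kappa^2)\kappa b\beta_t+1\big)r_t+GHWM(\kappa^3\beta_t+1).
\end{gather*}
Define the correction factors
\[
\chi_0=\frac{9\gamma^2HW^2}{64\kappa^8},\qquad
\chi_t=\max\Big\{1,\ \frac{\gamma^2\min\{\beta_t,\varsigma/G\}}{4d_xH\kappa^5}\Big\}\quad(1\le t\le T),
\]
and write $\chi\nu$ for the weights $\chi_t\nu_t$.

\begin{cor}[Theorem~1 of \cite{CHC}, corrected]\label{cor}
Suppose that $\delta:=\widetilde\mu-S(\chi\nu)>0$. Then $\PS$ exists and is unique. Let $\eta_n=\phi_1/(n+\phi_2)$, where $\phi_2\ge1$ and $\phi_1/(1+1/\phi_2)\ge2/\delta$. Then for every $N\ge1$,
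\begin{equation}\label{eq:cor}
e_N\le\exp\Big(-\delta\sum_{n=0}^{N-1}\frac{\phi_1}{n+\phi_2}\Big)\,e_0+\chi_0\,\frac{\phi_3}{N},
\qquad \phi_3=\frac{4\phi_1T\sum_{t=1}^T\vartheta_t^2}{\delta}.
\end{equation}
\end{cor}

The statement printed in \cite{CHC} has $\sum_{n=1}^N\phi_1/n$ as the sum in the exponent, and $1$ in place of $\chi_0$ and of each $\chi_t$. It also requires $\phi_1/\phi_2$ to be at most a positive constant determined by the instance (condition (17) there), which we do not need.

\begin{rem}
The first term of \eqref{eq:cor} is at most $(1+N/\phi_2)^{-\delta\phi_1}e_0$, so it has the printed order $N^{-\delta\phi_1}$. The second term is smaller than the printed one whenever $HW^2\le7\kappa^8/\gamma^2$. Finally, $\chi_1=\dots=\chi_T=1$, so that the sensitivity condition is exactly the printed one, in each of two cases. One is $\varsigma\le4G$; for quadratic costs one can always take $\varsigma\le G$. The other is $\kappa^2\xi_t\le3\gamma/4$ for all $t$, which gives $\beta_t\le4/\gamma$.
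\end{rem}

\begin{prop}\label{prop}
Each correction is needed, even if the other two are made and condition (17) of \cite{CHC} is imposed.
\begin{itemize}
\item[(a)] With $\sum_{n=1}^N\phi_1/n$ in the exponent, \eqref{eq:cor} fails for some admissible $\phi_1,\phi_2,N$ in every instance with $\delta>0$ and a deterministic $\bM_0\ne\PS$.
\item[(b)] There are scalar systems, indexed by $W$, for which $\chi_0$ cannot be replaced by any factor that is $o(W^2)$ as $W\to\infty$.
\item[(c)] There are systems with two PSC solutions for which $S(\nu)/\widetilde\mu$ is arbitrarily small.
\end{itemize}
\end{prop}

\section*{Conclusion}

Convergence of RSGD in performative control rests on two elementary facts about \eqref{eq:sys}. The policy term can be recovered from the current state and action, and the derivative of a trajectory is again a trajectory. The first gives strong convexity. The second gives the gradient and sensitivity bounds, and is the only place where stability of the dynamics matters.

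\begin{thebibliography}{99}\small
\bibitem{ABHKS} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.
\bibitem{AHS} N.~Agarwal, E.~Hazan and K.~Singh. Logarithmic regret for online control. \emph{NeurIPS}, 2019. arXiv:1909.05062.
\bibitem{CHC} S.~Cai, F.~Han and X.~Cao. Performative control for linear dynamical systems. \emph{NeurIPS}, 2024. arXiv:2410.23251.
\bibitem{DX} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Mathematics of Operations Research}, 2023. arXiv:2011.11173.
\bibitem{LZ} J.~Lee and T.~Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.
\bibitem{LYW} Q.~Li, C.-Y.~Yau and H.-T.~Wai. Multi-agent performative prediction with greedy deployment and consensus seeking agents. \emph{NeurIPS}, 2022.
\bibitem{MPZH} C.~Mendler-D\"unner, J.~C.~Perdomo, T.~Zrnic and M.~Hardt. Stochastic optimization for performative prediction. \emph{NeurIPS}, 2020. arXiv:2006.06887.
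\bibitem{NFDFR} A.~Narang, E.~Faulkner, D.~Drusvyatskiy, M.~Fazel and L.~J.~Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. arXiv:2201.03398, 2022.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Nes12} Y.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 2012.
\bibitem{PZMH} J.~C.~Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt. Performative prediction. \emph{ICML}, 2020.
\bibitem{RSS} A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012. arXiv:1109.5647.
\bibitem{Sim} M.~Simchowitz. Making non-stochastic control (almost) as easy as stochastic. \emph{NeurIPS}, 2020. arXiv:2006.05910.
\bibitem{SSH} M.~Simchowitz, K.~Singh and E.~Hazan. Improper learning for non-stochastic control. \emph{COLT}, 2020. arXiv:2001.09254.
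\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:state}}

The norm $|\bp|=\|\bQ^{-1}\bp\|/\kappa$ satisfies $|\bp|\le\|\bp\|\le\kappa^2|\bp|$ and $|\tA\bp|\le(1-\gamma)|\bp|$. Hence $|(\tA+\bD_t)\bp|\le\rho_t|\bp|$, and likewise for $\bD'_t$. Since $R_0=a_0$ and $R_{t+1}=\rho_tR_t+a$, induction gives $|\bp_t|,|\bp_t'|\le R_t$. It also gives $|\bp_t-\bp_t'|\le R_t\zeta_t$, because
\begin{align*}
|\bp_{t+1}-\bp'_{t+1}|&=|(\tA+\bD_t)(\bp_t-\bp_t')+(\bD_t-\bD_t')\bp_t'|\\
&\le\rho_tR_t\zeta_t+(1-\gamma)(\zeta_{t+1}-\zeta_t)R_t\le\rho_tR_t\zeta_{t+1}\le R_{t+1}\zeta_{t+1}.\tag*{$\square$}
\end{align*}

\section{Proof of Lemma~\ref{lem:convex}}

Fix $\bx_0$, $\{\bw_t\}$ and $\bD$. By \eqref{eq:sys}, adding $\bU$ to the policy adds to $\bz_t$ the vector $\dot\bz_t=(\dot\bx_t,\dot\bu_t)$, linear in $\bU$, given by
\begin{equation}\label{eq:dot}
\dot\bx_0=\mathbf 0,\qquad \dot\bx_{t+1}=(\tA+\bD_t)\dot\bx_t+\bB\bU\bv_t,\qquad \dot\bu_t+\bK\dot\bx_t=\bU\bv_t .
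\end{equation}
The last identity and Cauchy--Schwarz give $\|\bU\bv_t\|^2\le2\kappa^2\|\dot\bz_t\|^2$. So by A\ref{A4},
\[
J_T(\bM+\bU;\bD)-J_T(\bM;\bD)-\ip{\nabla J_T(\bM;\bD)}{\bU}
\ge\frac\mu2\sum_{t=0}^T\|\dot\bz_t\|^2\ge\frac{\mu}{4\kappa^2}\sum_{t=H}^T\|\bU\bv_t\|^2 .
\]
For $t\ge H$, A\ref{A1} gives $\E[\bv_t\bv_t^\top]\succeq\sigma^2\mathbf I$. The right side therefore has expectation at least $\frac12\widehat\mu\|\bU\|_F^2$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:grad}}

Run the policy $\bX$ and let $\|\bU\|_F=1$. Since $\dot\bz_0=\mathbf 0$,
\begin{equation}\label{eq:chain}
\ip{\nabla J_T(\bX;\bD)}{\bU}=\sum_{t=1}^T\ip{\nabla c_t(\bz_t)}{\dot\bz_t}.
\end{equation}
Primes will denote the same quantities with $\bD'$ in place of $\bD$. Lemma~\ref{lem:state} applies to $\bx_t$, whose input is $\bB\bX\bv_t+\bw_t$, with $R_t=r_t$. By \eqref{eq:dot} it applies to $\dot\bx_t$ with $R_t=b\omega\beta_t$. Using the control law and $k=(1+\kappa)\kappa^2$, we get
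\begin{equation}\label{eq:four}
\begin{aligned}
\|\bz_t\|&\le kr_t+M\omega, &\qquad \|\bz_t-\bz_t'\|&\le kr_t\zeta_t,\\
\|\dot\bz_t\|\le\|\dot\bx_t\|+\|\dot\bu_t\|&\le\ell_t, & \|\dot\bz_t-\dot\bz_t'\|&\le kb\omega\beta_t\zeta_t .
\end{aligned}
\end{equation}

\textbf{Boundedness.} Likewise $\|\bx_t\|,\|\bu_t\|\le\kappa^3r_t+M\omega$. By A\ref{A6}, the $t$-th term of \eqref{eq:chain} is at most $G(\kappa^3r_t+M\omega)\ell_t$. This proves the first claim.

\textbf{Sensitivity.} Blockwise smoothness of a convex function implies joint smoothness (cf.\ \cite{Nes12}). Indeed, for $\bh=(\bh_x,\bh_u)$, convexity and A\ref{A5} give
\[
c_t(\bz+\bh)\le\tfrac12c_t(\bx+2\bh_x,\bu)+\tfrac12c_t(\bx,\bu+2\bh_u)\le c_t(\bz)+\ip{\nabla c_t(\bz)}{\bh}+\varsigma\|\bh\|^2,
\]
and a differentiable convex function with this upper bound for all $\bz,\bh$ has a $2\varsigma$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes}. Also $\nabla c_t(\mathbf 0)=\mathbf 0$ by A\ref{A6}. So replacing $\bD$ by $\bD'$ changes the $t$-th term of \eqref{eq:chain} by at most
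\[
2\varsigma\big(\|\bz_t-\bz_t'\|\,\|\dot\bz_t\|+\|\bz_t'\|\,\|\dot\bz_t-\dot\bz_t'\|\big)
\le4\varsigma kr_t\ell_t\zeta_t=\widehat\nu_t\sum_{i<t}\|\bD_i-\bD_i'\|.
\]
Here each of the two products is at most $kr_t\ell_t\zeta_t$, by \eqref{eq:four} and $M\omega b\beta_t\le r_t$.

Now draw the pairs $(\bD_i,\bD_i')$ from couplings of $\mathcal D_i(\bM)$ and $\mathcal D_i(\bM')$, independently of one another and of $(\bx_0,\{\bw_t\})$. Sum over $t$, take expectations, and take the infimum over the couplings. By A\ref{A3},
\[
\ip{\nabla C_T(\bX;\bM)-\nabla C_T(\bX;\bM')}{\bU}\le\sum_{t=1}^T\widehat\nu_t\sum_{i<t}\varepsilon_i\|\bM-\bM'\|_F=S(\widehat\nu)\|\bM-\bM'\|_F .\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:exist}}

By Lemma~\ref{lem:convex}, $\Phi$ is well defined. Let $\bX,\bM,\bM'\in\MM$ and $\bU=\bX-\Phi(\bM')$. Optimality of $\Phi(\bM')$ gives $\ip{\nabla C_T(\Phi(\bM');\bM')}{\bU}\ge0$. Hence $\ip{\nabla C_T(\bX;\bM')}{\bU}\ge\widehat\mu\|\bU\|_F^2$ by Lemma~\ref{lem:convex}, and by Lemma~\ref{lem:grad},
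\[
\ip{\nabla C_T(\bX;\bM)}{\bU}\ge\widehat\mu\|\bU\|_F^2-S(\widehat\nu)\|\bM-\bM'\|_F\|\bU\|_F .
\]
For $\bX=\Phi(\bM)$ the left side is nonpositive, by optimality of $\Phi(\bM)$. This is the claimed contraction, and Banach's theorem gives $\PS$. For $\bX=\bM$ and $\bM'=\PS$ the inequality is \eqref{eq:drift}.\hfill$\square$

\section{Convergence Analysis of RSGD}

\subsection{General Step Sizes: Proof of Theorem~\ref{thm}}

The projection in \eqref{eq:rsgd} is nonexpansive and fixes $\PS$. Given the past, the stochastic gradient has mean $\nabla C_T(\bM_n;\bM_n)$ and norm at most $\Theta$. Expanding the square and using \eqref{eq:drift},
\[
e_{n+1}\le(1-2\widehat\delta\eta_n)e_n+\eta_n^2\Theta^2\le(1-\widehat\delta\eta_n)e_n+\eta_n^2\Theta^2 .
\]
Moreover, \eqref{eq:drift} and Cauchy--Schwarz give $\|\bM-\PS\|_F\le\Theta/\widehat\delta$ on all of $\MM$.

Put $V=2\Theta^2/\widehat\delta$ and $\eta_{-1}=0$, so that \eqref{eq:main} holds for $N=0$. Assume it for $N=n$. If $\widehat\delta\eta_n\ge1$, then $e_{n+1}\le\Theta^2/\widehat\delta^2\le V\eta_n$. Otherwise $0<1-\widehat\delta\eta_n\le\exp(-\widehat\delta\eta_n)$, and the step size condition gives
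\[
(1-\widehat\delta\eta_n)V\eta_{n-1}+\eta_n^2\Theta^2\le(1-\widehat\delta\eta_n/2)V\eta_n+\eta_n^2\Theta^2=V\eta_n .
\]
In both cases \eqref{eq:main} holds for $N=n+1$.\hfill$\square$

\subsection{Diminishing Step Sizes: Proof of Corollary~\ref{cor}}

It remains to compare constants. Let $\Gamma=32\kappa^8/\gamma^2$, so that $\widehat\mu=\Gamma\widetilde\mu$. For $t\ge1$ we have $\beta_t\ge1$, and $k\le2\kappa^3$. Therefore
\[
\frac{\widehat\nu_t}{\nu_t}=\frac{4\kappa^2}{d_xH}\cdot\frac{\varsigma(1+kb\beta_t)}{\varsigma(1+kb)+G\kappa^2b\beta_t}
\le\frac{4\kappa^2}{d_xH}\min\Big\{\beta_t,\ \max\Big\{1,\frac{2\kappa\varsigma}{G}\Big\}\Big\}\le\Gamma\chi_t ,
\]
and so $\widehat\delta\ge\Gamma\delta\ge\delta>0$. Using $M\omega b\beta_t\le r_t$ once more,
\[
G\ell_t(\kappa^3r_t+M\omega)\le G\omega\big(\kappa^3r_t(3+2\kappa^3b\beta_t)+M\omega\big)\le3\omega\vartheta_t ,
\]
whence $\Theta^2\le9\omega^2T\sum_t\vartheta_t^2$ and $2\Theta^2\phi_1/\widehat\delta\le\frac{9\omega^2}{2\Gamma}\phi_3=\chi_0\phi_3$. Finally, $\eta_{N-1}\le\phi_1/N$, and for $n\ge1$,
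\[
\frac{\eta_{n-1}}{\eta_n}-1=\frac1{n-1+\phi_2}\le\frac{1+1/\phi_2}{n+\phi_2}\le\frac{\delta\eta_n}2 .
\]
Lemma~\ref{lem:exist} and Theorem~\ref{thm} now give the corollary.\hfill$\square$

\section{Proof of Proposition~\ref{prop}}

The three parts correspond to a reversed inequality at the end of Appendix~G.2 of \cite{CHC}, a factor $HW$ lost in the proof of its Lemma~B.4, and a factor $\beta_t$ lost in the proof of its Lemma~B.6. In (a) and (b) we take $\phi_1=4/\delta$. Both step size conditions of \cite{CHC} then hold for all large $\phi_2$.

\textbf{(a) The Exponent.} With $\sum_{n=1}^N\phi_1/n$ in the exponent, the right side of \eqref{eq:cor} does not depend on $\phi_2$ and tends to $0$ as $N\to\infty$. Fix $N$ for which it is below $e_0$. Since $\|\bM_N-\bM_0\|_F\le N\phi_1\Theta/\phi_2$, we have $e_N\to e_0$ as $\phi_2\to\infty$, and the bound fails.

\textbf{(b) The Constant $\phi_3$.} Take the scalar system with $T=2$, $H=1$, $\bA=\frac12$, $\bB=0$, $\bK=1$, $\bD_t=0$, $\bx_0=0$, $\MM=[-2,2]$ and $c_t=\frac12\|\bz\|^2$. Let $\bw_t$ be uniform on $\{\pm W\}$. Then $\kappa=\mu=\varsigma=G=1$, $\gamma=\frac12$, $\sigma=W$ and $\widetilde\mu=W^2/128$. Any $\varepsilon_t>0$ satisfy A\ref{A3}; choose them so that $\delta=\widetilde\mu/2$. As $\vartheta_t=\mathcal O(W)$, we get $\phi_3=\mathcal O(W^{-2})$.

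Under the policy $m$, the actions are $\bu_1=(m-1)\bw_0$ and $\bu_2=(m-1)\bw_1-\bw_0/2$, and the states do not depend on $m$. So $\nabla J_T=2W^2(m-1-s/4)$ with a uniform sign $s$, and $\PS=1$. Start at $m_0=1$, so that $e_0=0$, and take $\phi_2$ large enough that $q_n:=2W^2\eta_n\le1$. Then
\[
m_{n+1}-1=(1-q_n)(m_n-1)+q_ns_n/4
\]
with independent signs $s_n$, and the projection never acts. Thus $m_N-1=\frac14\sum_{n<N}\pi_{n,N}s_n$ for deterministic weights whose sum $1-\prod_{n<N}(1-q_n)$ tends to $1$. By Cauchy--Schwarz, $\liminf_NNe_N\ge1/16$. The factor multiplying $\phi_3/N$ must therefore be at least $1/(16\phi_3)=\Omega(W^2)$.

\textbf{(c) The Weights $\nu_t$.} Let $R\ge2$, $p=R^{-3}$, $h=1/(64R)$ and $\lambda=7+p(1+R^2)\le8$. Take $d_x=2$, $d_u=1$, $T=4$, $H=1$, $\bA=\mathbf 0$, $\bK=\mathbf 0$, $\bB=\mathbf e_1$, $\bx_0=\mathbf 0$, $\kappa=1$ and $\gamma=\frac12$, where $\mathbf e_1,\mathbf e_2$ is the standard basis. Let $\bw_t=(a_t,a_t')$ consist of independent uniform signs, and let $\MM=\{(m,0):1-h\le m\le1\}$.

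When $m'$ is deployed, put $\tau=1+64(1-m')$ and
\[
\bD_0=\bD_1=\mathbf 0,\qquad \bD_2=\theta\,\mathbf e_2\mathbf e_1^\top,\qquad \bD_3=sR\,\mathbf e_2\mathbf e_2^\top .
\]
Here $s$ is a uniform sign, and $\theta$ equals $\tau$ or $-\tau$ with probability $p/2$ each and is $0$ otherwise. So A\ref{A3} holds with $\varepsilon_t=64p$. The costs are $\frac12\|\bz\|^2$, except for
\[
c_1=\tfrac12\|\bx\|^2+\tfrac12(\bu-\lambda x^{(1)})^2,\qquad c_4=\tfrac12\|\bz\|^2+\psi(|x^{(2)}|),
\]
where $\psi(0)=0$ and $\psi'(y)=R\min\{(y-3R-1)_+,1\}$. Since $\psi'(y)\le y$ for $y\ge0$, A\ref{A4}--A\ref{A6} hold with $\mu$ and $G$ independent of $R$ and with $\varsigma=\mathcal O(R)$. Also $\beta_t,r_t=\mathcal O(R)$. Hence $\nu_t=\mathcal O(R^2)$ and $S(\nu)/\widetilde\mu=\mathcal O(1/R)$.

Under the policy $m$ we have $\bu_t=ma_{t-1}$ for $t\ge1$, $x_t^{(1)}=ma_{t-2}+a_{t-1}$ for $t\ge2$, and
\[
x_3^{(2)}=\theta(ma_0+a_1)+a_2',\qquad x_4^{(2)}=sRx_3^{(2)}+a_3' .
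\]
The other coordinates do not depend on $m$, and $x_1^{(1)}=a_0$. Therefore
\begin{equation}\label{eq:ex}
\partial_mC_T(m;m')=\big(7+p\tau^2(1+R^2)\big)m-\lambda+\E\,\partial_m\psi(|x_4^{(2)}|).
\end{equation}
At $m=m'=1$ we have $\tau=1$ and $|x_4^{(2)}|\le3R+1$, so \eqref{eq:ex} vanishes. Thus $1$ is a PSC solution.

At $m=m'=1-h$ we have $\tau=1+1/R$, and the first two terms of \eqref{eq:ex} sum to at least $-\lambda h\ge-1/(8R)$. If $\theta=0$ or $a_0\ne a_1$, then $|x_4^{(2)}|\le2R+1$ and $\psi'$ vanishes. Otherwise
\[
|x_4^{(2)}|=R\tau(1+m)\pm R\pm1
\]
with independent uniform signs. Here $R\tau(1+m)=(R+1)(2-h)\ge2R+1$, and the derivative in $m$ is $R\tau\ge R$. The event that this case occurs with both signs positive has probability $p/8$, and on it $\psi'=R$. So the last term of \eqref{eq:ex} is at least $pR^2/8=1/(8R)$, and \eqref{eq:ex} is nonnegative. By convexity, the left endpoint $1-h$ minimizes $C_T(\cdot\,;1-h)$ over $\MM$. It is a second PSC solution.\hfill$\square$

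\end{document}
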